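\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\pow}{pow}

\begin{document}

\title{What a Public Top-$k$ Mask Is Worth: Tight Limits for Sparse Mean Estimation from Noisy Secure Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
The Fed-SMP scheme of Hu, Guo and Gong lowers the noise in client-level private federated learning by confining all clients to a top-$k$ mask computed from a small public dataset. This paper determines how much such a dataset can help in estimating an $s$-sparse mean of i.i.d.\ client vectors in $[-1,1]^d$. We allow every protocol that reaches the $n$ clients through Gaussian-noised secure aggregation, with arbitrary encoders, cohorts and adaptivity, under a noise budget $N$ (about $n^2\epsilon^2/\log(1/\delta)$ under the usual accounting). With $m$ public samples from the clients' distribution, the minimax squared error is of order
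$s\min\{1,\frac1m\log(1+\frac dk)+\frac1{n+m}\log(1+\frac ds)\}$, where $k=s+N/m$.
When $s\ll k\ll d$ with polynomial gaps and $\log d\ll m\ll n$, the error is $(2+o(1))\frac sm\log\frac dk$, and one round with a public mask followed by thresholding attains it. Finally, for linear encoders with full participation and an independent two-level prior in a similar regime, no side information of any form asymptotically beats a mask carrying the same mutual information.
\end{abstract}}
\maketitle

\section{Introduction}
In federated learning with client-level differential privacy (DP), each client clips its update and adds a share of Gaussian noise, and the server learns the sum through secure aggregation. The damage done by the noise grows with the dimension $d$. Hu, Guo and Gong \cite{hu} proposed Fed-SMP, in which clients keep only $k$ coordinates before clipping and perturbing. Secure aggregation is efficient only if they keep the same coordinates, so in the top-$k$ version the server selects these from a small public dataset. This version performs best in their experiments, and its best $k$ falls as the privacy requirement tightens.

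The analysis in \cite{hu} replaces $d$ by $k$ in the privacy error. However, it treats the public mask as if it were the top-$k$ set of the private update, so the number $m$ of public samples does not enter the bound. Three questions remain. How large is the gain for a given $m$? Could another use of the public data, such as a sketch, a subspace or a nonlinear encoder, gain more? Could another kind of public information gain more?

Earlier results cover only the extremes. Without public data, finding one large coordinate by noisy aggregation takes $\Omega(\sqrt d)$ clients \cite{asi,cheu}. If a trusted sample finds the coordinate by itself, the clients need only refine its value \cite{beimel}. For dense problems, public data gives essentially no minimax gain over simple baselines \cite{lowy,ullah}.

We study the range in between for sparse mean estimation, which is the task of recovering one compressible average update. The contributions are as follows.
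\begin{itemize}
\item We find the minimax rate of all Gaussian aggregation protocols, up to absolute constants, jointly in the dimension, sparsity, two sample sizes and noise budget $N$ (Theorem~\ref{thm:rate}). The private clients change the factor $\log(d/s)$ in the public-only rate to $\log(1+d/k)$, where $k=s+N/m$.

\item When $s$, $k$ and $d$ are polynomially separated, $n\gg m$ and $m$ is at least logarithmic in $d$, we find the exact leading constant and a sharp threshold on the coordinate magnitude (Theorem~\ref{thm:sharp}). Below it, no protocol beats the zero estimate in the worst case. Above it, one round with a public mask succeeds. For thresholds at most $1/4$, the lower bound also covers robust one-round aggregation and shuffling with any noise.

\item For linear encoders with full participation and an independent two-level prior, again with polynomial gaps, we optimize over all side information with a given mutual information (Theorem~\ref{thm:side}). A mask attains the asymptotic optimum.
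\end{itemize}

Section~\ref{sec:pre} collects standard facts, Section~\ref{sec:model} defines the model, and Section~\ref{sec:alg} gives two protocols. Section~\ref{sec:main} states the theorems, whose proofs are in the appendices. Sections~\ref{sec:related} and~\ref{sec:con} discuss earlier work and open questions.

\section{Preliminaries}\label{sec:pre}
Logarithms are natural unless marked, and $\asymp$ hides absolute constants. We write $\one_S$ for the indicator vector of $S\subseteq[d]$ and $\one_j$ for $\one_{\{j\}}$. For $\xi\in\mathbb R^d$, $|\xi|_{(l)}$ is its $l$-th largest absolute entry and $\|\xi\|_{(s)}^2=\sum_{l\le s}|\xi|_{(l)}^2$. The product law on $\{\pm1\}^d$ with mean $\mu$ is $P_\mu$. For $a\in[0,1]$, let
\[
\kl(a)=\tfrac{1+a}2\log(1+a)+\tfrac{1-a}2\log(1-a).
\]
Since $\kl(a)=\sum_{i\ge1}a^{2i}/(2i(2i-1))$, the ratio $\kl(a)/a^2$ increases from $1/2$ to $\log2$.

\begin{definition}[DP \cite{dwork}]
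A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in O]\le e^\epsilon\Pr[\mathcal M(D')\in O]+\delta$ for all events $O$ and all $D,D'$ that differ in one client's data.
\end{definition}

\begin{lemma}[Hoeffding \cite{hoeffding}]\label{lem:hoef}
The average of $m$ independent centered variables in $[-1,1]$ exceeds $w\in[0,1]$ in absolute value with probability at most $2e^{-m\kl(w)}$. Without the centering assumption, the average minus its mean is sub-Gaussian with variance proxy $1/m$.
\end{lemma}

\begin{lemma}[Pinsker; Donsker--Varadhan]\label{lem:info}
For laws $\PP,\QQ$ and bounded $X$, we have $2\TV(\PP,\QQ)^2\le\KL(\PP\|\QQ)$ and $\E_\PP X\le\KL(\PP\|\QQ)+\log\E_\QQ e^X$.
\end{lemma}

\section{System Model and Problem Formulation}\label{sec:model}
\subsection{Problem Formulation}
Client $i\in[n]$ holds $x_i$, and the server holds a public sample $z_1,\dots,z_m$. All are drawn independently from an unknown law $P$ on $[-1,1]^d$ with mean $\mu$. The coordinates may be dependent. The two sample means are $\bar x$ and $\bar z$. The server outputs $\hat\mu$, whose \emph{risk} is $\E\|\hat\mu-\mu\|^2$.

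This is federated learning with local losses $\frac12\|\theta-x_i\|^2$. The risk is the expected squared gradient norm of the population objective at $\hat\mu$.

\subsection{Protocols and Privacy Accounting}
The \emph{public input} $U$ consists of the public sample and the server's coins.

\begin{definition}[Gaussian aggregation protocol]\label{def:prot}
The protocol has a finite number of rounds. In round $t$, the server uses $U$ and the earlier sums to choose a cohort $\mathcal W^t$ of $r_t$ clients, a message length, a threshold $C_t$, a noise multiplier $\sigma_t$, and instructions for the clients. Each $i\in\mathcal W^t$ computes a vector $\phi_{t,i}$ with $\|\phi_{t,i}\|\le C_t$ from $x_i$, its private coins, and everything it has sent or received. It sends $\phi_{t,i}+\mathcal N(0,(C_t^2\sigma_t^2/r_t)I)$, and the server sees the sum. The protocol has \emph{budget} $N$ if, whatever the sums are,
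\[
\textstyle\sum_t r_t^2/\sigma_t^2\le N.
\]
It is \emph{linear} if every cohort is $[n]$ and $\phi_{t,i}=A_tx_i$, where the server chooses $A_t$ with $\|A_tx\|\le C_t$ on $\{\pm1\}^d$.
\end{definition}

Both versions of Fed-SMP, with any clipping threshold and any number of local steps, are Gaussian aggregation protocols. The noise condition in \cite[Theorem~1]{hu} is exactly the budget
\[
N=\frac{n^2\epsilon^2}{7(\epsilon+2\log(1/\delta))}.
\]
Our own protocols use all clients and fixed multipliers. They are therefore $2N/n^2$-zero-concentrated DP against a server that sees only the sums, which gives $(\epsilon,\delta)$-DP for some $N\asymp n^2\epsilon^2/\log(1/\delta)$ when $\epsilon\le1$ and $\delta\le1/2$ \cite{bun}.

Let $R^*$ be the minimax risk of protocols of budget $N$, over all $P$ whose mean has at most $s$ nonzero entries. We also consider a model with no restriction on the noise.

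\begin{definition}[Robust one-round protocol, after \cite{balcer}]\label{def:robust}
All clients apply one randomizer, chosen from $U$, with values in a commutative monoid, and the server sees the sum. For every value of $U$, the sum of $\lceil n/2\rceil$ messages must be $(\epsilon,\delta)$-DP.
\end{definition}
Taking the sum to be multiset union gives the shuffle model.

\section{Two Protocols with a Public Mask}\label{sec:alg}
A \emph{masked round} with size $k'$ and budget $N'$ uses a mask $M$ with $|M|\le k'$. All clients send their coordinates in $M$, with $C=\sqrt{k'}$ and $\sigma^2=n^2/N'$. After dividing by $n$, the server holds
\[
y_j=\bar x_j+g_j\quad(j\in M),\qquad g_j\sim\mathcal N(0,k'/N').
\]

\textbf{Protocol 1 (mask and threshold).} Let $M$ be the top $k'$ coordinates of $|\bar z|$, and run one masked round with budget $N$. Put $\omega^2=2(1/n+k'/N)\log d$. Output $\hat\mu_j=y_j$ if $j\in M$ and $|y_j|>2\omega$, and $\hat\mu_j=0$ otherwise. This is one round of top-$k$ Fed-SMP followed by hard thresholding.

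\textbf{Protocol 2 (mask and halve).} Put $k=s+N/m$. Let $T\ge0$ be the least integer with $4s2^T\ge\min(d,k)$, and let $k_t=4s2^{T-t}$.
\begin{enumerate}
\item Let $M_0$ be the top $k_0$ coordinates of $|\bar z|$, or $[d]$ if $k_0\ge d$.
\item For $t=0,\dots,T$, run a masked round on $M_t$ with size $k_t$ and budget $\frac N4(\frac34)^t$, obtaining $y^t$. If $t<T$, let $M_{t+1}\subseteq M_t$ be the top $k_{t+1}$ coordinates of $|y^t|$.
\item Output $y^T$, extended by zero.
\end{enumerate}

\section{Main Theoretical Results}\label{sec:main}
\subsection{Minimax Rate}
\begin{theorem}[Rate]\label{thm:rate}
Let $d\ge2^{12}$, $1\le s\le d$, $m,n\ge1$, $N\ge0$ and $k=s+N/m$. Then
\begin{equation}\label{eq:rate}
R^*\asymp s\min\Big\{1,\ \frac{\log(1+d/k)}m+\frac{\log(1+d/s)}{n+m}\Big\}.
\end{equation}
\end{theorem}
\begin{proof}[Proof sketch]
Once the public input is fixed, only $O(Na^2)$ zero coordinates can be raised to $a$ with a noticeable effect on the server's view. They form an implicit mask. A signal coordinate is found only if it lies in this mask or the public data already points to it, and the Neyman--Pearson bound limits the chance of either. Protocol~2 gives the upper bound whenever the clients are needed. See Appendix~\ref{app:rate}.
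\end{proof}

The last term of \eqref{eq:rate} is the rate without privacy. Suppose that neither it nor the cap at $1$ is active. The public sample alone then gives order $\frac sm\log\frac{ed}s$, and the clients alone give order $sd/N$. For large $d/s$, combining them beats the better of the two by a factor at most of order $\log(d/s)/\log\log(d/s)$. This factor is reached at $N=dm/\log(d/s)$. Thus a mask that shrinks the dimension polynomially does not improve the worst-case error polynomially over both baselines.

The initial mask of Protocol~2 has about $\min(d,s+N/m)$ coordinates. It shrinks with $\epsilon$, which agrees with the trend reported in \cite{hu}.

\subsection{Sharp Threshold}
\begin{theorem}[Threshold and leading constant]\label{thm:sharp}
Fix $0\le\alpha<\beta<1$ and $\eta\in(0,1)$. Let $d\to\infty$ with $1\le s\le d^\alpha$, $N/m=d^{\beta+o(1)}$, $m\ge(1-\beta)\log_2d$ and $n/m\to\infty$. Define $\lambda\in(0,1]$ by
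\[
m\kl(\lambda)=(1-\beta)\log d.
\]
\begin{enumerate}
\item[(a)] Let $a=(1-\eta)\lambda$. Every Gaussian aggregation protocol of budget $N$ has risk at least $(1-o(1))sa^2$ on $P_\mu$ for some $s$-sparse $\mu\in\{0,a\}^d$.
\item[(b)] Uniformly over all $P$ with $\sum_j\min(\mu_j^2,\lambda^2)\le s\lambda^2$, Protocol~1 with $k'=\lceil N/(m\log d)\rceil$ has risk at most
\[
\sum_{j:\,|\mu_j|<(1+\eta)\lambda}\mu_j^2+o(s\lambda^2).
\]
\item[(c)] Suppose $N=n^2\epsilon^2$, $\epsilon\le1$, $n\delta\to0$ and $\lambda\le1/4$. Then (a) also holds for every robust one-round protocol.
\end{enumerate}
In particular, $R^*=(1+o(1))s\lambda^2$. If also $m/\log d\to\infty$, then $R^*=(2+o(1))\frac sm\log\frac dk$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

Part (b) does not need exact sparsity. Its class contains every ball $\sum_j|\mu_j/\lambda|^q\le s$ with $0<q\le2$, and each such ball contains the instances of (a). The minimax risk on each ball is therefore also $(1+o(1))s\lambda^2$. Part (c) is tight for real-valued aggregation when $\log(1/\delta)=d^{o(1)}$, because Protocol~1 is robust for some $\sigma^2=O(\epsilon^{-2}\log(1/\delta))$.

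Measured in clients rather than in error, the gain is polynomial. For coordinates of a fixed magnitude $a\in(0,1)$, the critical budget is
\[
N=d^{1+o(1)}e^{-m\kl(a)},
\]
as long as this lies between $s$ and $d$ with polynomial gaps. For example, let $s=d^{o(1)}$ and $N=n^{2+o(1)}$. A public sample of size $\log d/(2\kl(a))$ is useless alone, yet it lowers the number of clients needed from $d^{1/2+o(1)}$ to $d^{1/4+o(1)}$.

\subsection{Other Kinds of Public Information}
A server might instead hold a pretrained model, shifted data or a list of candidate subspaces. Such information can couple the coordinates, so the coordinatewise argument above fails. For linear protocols we can still find its exact value.

\begin{theorem}[Masks are optimal side information]\label{thm:side}
Fix $0\le\alpha<\beta<1$ and $\tau>0$. Let $d\to\infty$ with $1\le s\le d^\alpha$, $a\in(0,1]$, $Na^2=d^{\beta+o(1)}$ and $na^2/\log d\to\infty$. Let $\mu=a\one_S$, where $S$ contains each coordinate independently with probability $s/d$, and draw the clients from $P_\mu$. Replace the public sample by any random variable $Z$ that is independent of the clients given $\mu$ and has $I(\mu;Z)\le\tau s\log d$. The infimum of the average risk, over all such $Z$ and all linear protocols of budget $N$, is
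\[
sa^2\Big[\Big(1-\frac{\tau}{1-\beta}\Big)_++o(1)\Big].
\]
It is approached by taking $Z$ to be a mask and running one masked round.
\end{theorem}
\begin{proof}[Proof sketch]
We compare the protocol with a process in which $Z$ is independent of $S$. That process reads a coordinate of $S$ once enough budget has been spent on it, and estimates the joint effect of the unread coordinates from a small random subset. The two laws are within $I(\mu;Z)+2s$ in relative entropy. The second process is exponentially unlikely to find many further support coordinates. See Appendix~\ref{app:side}.
\end{proof}

Here $m$ public samples carry at most $sm\kl(a)$ nats. At the threshold of Theorem~\ref{thm:sharp} this is $(1-\beta)s\log d$, which by Theorem~\ref{thm:side} is the least with which any side information can bring a linear protocol to risk $o(sa^2)$.

\section{Related Work}\label{sec:related}
The closest lower bound is that of Asi et al.\ \cite{asi}, who show that selection by adaptive Gaussian aggregation needs $\Omega(\sqrt d)$ clients at constant privacy. They reveal each client's noisy share and then use the information inequalities of \cite{braverman,duchi}. Cheu and Ullman \cite{cheu} prove the same order for robust shuffling, using a hybrid argument and the dilution idea of \cite{balcer}, and Zhang et al.\ \cite{zhang} extend this to sparse regression. The two parts of Lemma~\ref{lem:mask} are versions of these two arguments. None of these bounds allows public data. Our contribution is the dependence on public information.

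Under communication or local privacy constraints, Acharya et al.\ \cite{acharya} give the interactive rate for sparse means, which corresponds to our $sd/N$ and is attained by successive elimination. The halving in Protocol~2 follows that idea and distilled sensing \cite{haupt}. The constant $2$ in Theorem~\ref{thm:sharp} parallels the classical risk $\frac{2s}m\log\frac ds$ \cite{donoho}.

Beimel et al.\ \cite{beimel} show that a small trusted sample and many local randomizers can together solve a select-then-estimate task that neither solves alone. There the trusted sample performs the whole selection, whereas in Theorem~\ref{thm:sharp} the two sources share it. Lowy et al.\ \cite{lowy} and Ullah et al.\ \cite{ullah} show that simple baselines are essentially minimax for dense problems. Theorem~\ref{thm:rate} shows that this fails by an unbounded factor for sparse means under aggregation. Upper bounds for public subspaces appear in \cite{zhou}, and for privately learned masks in \cite{zhangxie}.

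Theorem~\ref{thm:side} is related to the adaptive sensing lower bound of \cite{arias}, which uses an independent prior and no side information. Our proof borrows random subsampling from Maurey's empirical method \cite{pisier} and applies it along the adaptive run.

\section{Conclusions}\label{sec:con}
For sparse mean estimation from Gaussian aggregates, the private clients are worth as much as the ability to inspect about $N/m$ coordinates nominated by the public sample. With polynomial gaps, the public mask of Fed-SMP followed by thresholding is optimal to the leading constant. Our upper bounds use full participation and concern a single mean, so they do not give convergence rates for nonconvex training. We leave open multi-round protocols with non-Gaussian noise, and whether Theorem~\ref{thm:side} extends to nonlinear encoders.

\onecolumn
\appendices

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
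Lemmas~\ref{lem:mask}--\ref{lem:thresh}, used here and below, are proved in Appendix~\ref{app:inter}.

\subsection{Lower Bound}
First let $s\le2^{-12}d$. Put $\ell=\log(1+d/k)$, $c=2^{-9}$, $a^2=c\min(1,\ell/m)$ and $\gamma=1/4$. Since $a\le1/2$, Lemma~\ref{lem:mask}(i) bounds the size of the implicit mask by $K=8Na^2$. Lemma~\ref{lem:reduce} thus applies with $p=(64Na^2+256s)/d$.

We have $ma^2\le c\ell$, $Na^2\le ck\ell$ and $d=k(e^\ell-1)\ge k\ell e^{\ell/2}$. Hence $Na^2e^{ma^2}\le cd$. Also $e^{ma^2}\le(1+d/s)^c$, so
\[
pe^{ma^2}\le64c+256\,\frac sd\Big(1+\frac ds\Big)^c\le\frac18+\frac18.
\]
By \eqref{eq:pow}, $\pow(p)\le1/2$. Lemma~\ref{lem:reduce} now gives
\begin{equation}\label{eq:low}
R^*\ge(3/4)^3(1/4)\,sa^2\ge\frac c{10}\,s\min\Big\{1,\frac{\log(1+d/k)}m\Big\}.
\end{equation}

The output of any protocol is a randomized function of $n+m$ samples. So \eqref{eq:low} also holds with $(m,N)$ replaced by $(n+m,0)$, for which $k=s$. The larger of the two bounds has the order of \eqref{eq:rate}. If $s>2^{-12}d$, apply this result with sparsity $\lfloor2^{-12}d\rfloor\ge2^{-13}s$, and note that the minimum in \eqref{eq:rate} is nonincreasing in $s$.

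\subsection{Upper Bound}
The zero estimate has risk at most $s$. Let $S$ be the support of $\mu$, and put $\xi=\bar x-\mu$ and $\xi'=\bar z-\mu$.

Suppose $m\ge n$ or $N\le sm$. Let $\hat\mu$ be the $s$-sparse vector nearest to $\bar z$. Then
\[
\|\hat\mu-\mu\|^2\le2\langle\xi',\hat\mu-\mu\rangle\le2\sqrt2\,\|\xi'\|_{(s)}\|\hat\mu-\mu\|.
\]
By Lemma~\ref{lem:order}, the risk is $O(\frac sm\log\frac{ed}s)$. This is within the claimed bound, because $n+m\le2m$ or $k\le2s$.

Now let $m<n$ and $N>sm$, and run Protocol~2. Its budgets sum to at most $N$. Given the past, the noise $g^t$ has at most $k_t$ coordinates, each of variance $v_t=(4k_0/N)(2/3)^t$. Since $k_0\le4\min(d,k)$ and $k\le2N/m$,
\begin{equation}\label{eq:vt}
\sum_tv_t\le\frac{12k_0}N\le\frac{96}m\min(d/k,1)=O\Big(\frac{\log(1+d/k)}m\Big).
\end{equation}
The loss has three parts.

\emph{Coordinates outside $M_0$.} These exist only if $k\le k_0<d$. Then $M_0$ contains at least $k_0/2$ coordinates with mean zero, so $j\notin M_0$ implies $|\mu_j|\le|\xi'_j|+|\xi'|_{(k_0/2)}$. By Lemma~\ref{lem:order}, their expected loss is $O(\frac sm\log(1+d/k))$.

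\emph{Coordinates removed by halving.} Let $j\in S\cap(M_t\setminus M_{t+1})$, and put $\rho_t^2=2\|g^t\|^2/k_{t+1}$. The set $M_{t+1}$ has $k_{t+1}\ge4s$ elements $l$. At most $s$ lie in $S$, fewer than $s$ have $|\xi_l|>|\xi|_{(s)}$, and fewer than $k_{t+1}/2$ have $|g^t_l|>\rho_t$. Some $l$ has none of these properties. From $|y^t_j|\le|y^t_l|$ we get
\[
|\mu_j|\le|\xi_j|+|g^t_j|+|\xi|_{(s)}+\rho_t.
\]
Each $j$ is removed at most once. The total loss of this kind is therefore at most
\[
8\|\xi\|_{(s)}^2+4\sum_{t<T}\Big(\sum_{j\in S\cap M_t}(g^t_j)^2+s\rho_t^2\Big),
\]
whose expectation is at most $8\E\|\xi\|_{(s)}^2+20s\sum_tv_t$.

\emph{Coordinates in $M_T$.} There are at most $4s$, so their loss is at most $8\|\xi\|_{(s)}^2+2\|g^T\|^2$, and $\E\|g^T\|^2\le4sv_T$.

Lemma~\ref{lem:order} gives $\E\|\xi\|_{(s)}^2=O(\frac sn\log\frac{ed}s)$. Together with \eqref{eq:vt} and $n>m$, this proves the upper bound. \qed

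\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
The bounds on $\kl(\lambda)/\lambda^2$ give $(1-\beta)\log d\le m\lambda^2\le2\log d$.

\subsection{Parts (a) and (c)}
Fix $\gamma\le1/2$ with $1/\gamma$ an integer. We have $1-a\ge\eta$ and $Na^2=d^{\beta+o(1)}$. Lemma~\ref{lem:mask}(i) for part (a), or Lemma~\ref{lem:mask}(ii) for part (c), gives $K=d^{\beta+o(1)}$. Thus $p=d^{\beta-1+o(1)}$ in Lemma~\ref{lem:reduce}.

Since $\kl(a)/a^2$ is increasing, $m\kl(a)\le(1-\eta)^2(1-\beta)\log d$. Taking $w=(1-\eta)(1-\beta)\log d$ in \eqref{eq:pow} gives
\[
\pow(p)\le d^{-\eta(1-\beta)+o(1)}+O(1/\log d)\to0.
\]
The risk is therefore at least $((1-\gamma)^4-o(1))sa^2$. Let $\gamma\to0$.

\subsection{Part (b)}
Here $k'=d^{\beta+o(1)}$ and $\omega^2=o(\lambda^2)$. Let $\Theta=|\bar z|_{(k')}$. We first show that, uniformly over the class,
\begin{equation}\label{eq:theta}
\E(\Theta-\lambda)_+^2=o(\lambda^2).
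\end{equation}

Fix $\zeta\in(0,1)$. At most $s/\zeta^2$ coordinates have $|\mu_j|>\zeta\lambda$, and $s/\zeta^2\le k'/2$ for large $d$. For any other $j$, the variables $(z_{ij}-\mu_j)/(1+\zeta)$ are centered and lie in $[-1,1]$. For $w\ge1$, Lemma~\ref{lem:hoef} and $\kl(w\lambda)\ge w^2\kl(\lambda)$ give
\[
\Pr\big[|\bar z_j|>\zeta\lambda+(1+\zeta)w\lambda\big]\le2d^{-(1-\beta)w^2}.
\]
(If $w\lambda>1$, this probability is zero.) If $\Theta$ exceeds the same level, then at least $k'/2$ such coordinates do. By Markov's inequality,
\[
\Pr\big[\Theta>\zeta\lambda+(1+\zeta)w\lambda\big]\le\frac{4d}{k'}\,d^{-(1-\beta)w^2}=d^{(1-\beta)(1-w^2)+o(1)},
\]
where the $o(1)$ does not depend on $w$ or $P$. Integrating over $w$ gives $\limsup\E(\Theta/\lambda-1)_+^2\le4\zeta^2$. Since $\zeta$ is arbitrary, \eqref{eq:theta} follows.

Put $\Gamma_j=|\bar z_j-\mu_j|+(\Theta-\lambda)_+$. Since $\E(\bar z_j-\mu_j)^2\le1/m=o(\lambda^2)$, we have $\E\Gamma_j^2=o(\lambda^2)$. Call $j$ \emph{large} if $|\mu_j|\ge(1+\eta)\lambda$. There are at most $s$ large coordinates.

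Any $j\notin M$ has $|\mu_j|\le\lambda+\Gamma_j$. If $j$ is also large, then $|\mu_j|\le2\Gamma_j/\eta$. So the large coordinates outside $M$ cost $o(s\lambda^2)$ in expectation, and each other coordinate outside $M$ costs $\mu_j^2$. By Lemma~\ref{lem:thresh}, the expected loss on $M$ is at most the sum of $\mu_j^2$ over its coordinates that are not large, plus $(9s+36)\omega^2=o(s\lambda^2)$. This proves (b).

The bound in (b) is at most $((1+\eta)^2+o(1))s\lambda^2$, and its class contains every $P$ with an $s$-sparse mean. Letting $\eta\to0$ in (a) and (b) gives $R^*\sim s\lambda^2$. If $m/\log d\to\infty$, then $\lambda\to0$, and so $m\lambda^2\sim2(1-\beta)\log d\sim2\log(d/k)$. \qed

\section{Proof of Theorem~\ref{thm:side}}\label{app:side}
\subsection{Lower Bound}
We first prove a finite-sample inequality. Let $\gamma\in(0,1)$ and $I(\mu;Z)\le H$. Suppose a linear protocol of budget $N$ outputs a set $\hat S$ of at most $L$ coordinates, and $K:=L+Na^2/\gamma<d$. Then
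\begin{equation}\label{eq:side}
\E|S\cap\hat S|\le s\big(\gamma+e^{-na/6}\big)+\frac{H+3s}{\log(d/K)}.
\end{equation}

\emph{The true law.} Let $x^0_{ij}$ be independent uniform signs. Independently for each $(i,j)$ with $x^0_{ij}=-1$, set $\Delta_{ij}=2$ with probability $a$. In all other cases set $\Delta_{ij}=0$. Take these arrays independent of $(S,Z)$. Given $S$, the vectors with entries $x_{ij}=x^0_{ij}+\one\{j\in S\}\Delta_{ij}$ are i.i.d.\ from $P_\mu$.

Write $\bar x^0$ and $\bar\Delta$ for the averages over clients, and let $F=\{j:\bar\Delta_j>2a\}$. Since $n\bar\Delta_j/2\sim\mathrm{Bin}(n,a/2)$, the Chernoff bound gives $\Pr[j\in F]\le e^{-na/6}$.

Put $B_t=nA_t/(C_t\sigma_t)$. After rescaling, the sum in round $t$ is
\[
y_t=B_t\Big(\bar x^0+\sum_{j\in S}\bar\Delta_j\one_j\Big)+\mathcal N(0,I).
\]
Averaging $\|A_tx\|^2\le C_t^2$ over $x\in\{\pm1\}^d$ gives $\|A_t\|_F\le C_t$. The numbers $b_{tj}=\|B_t\one_j\|^2$ therefore satisfy $\sum_{t,j}b_{tj}\le N$. Define
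\[
M_t=\Big\{j:\ a^2\sum_{t'\le t}b_{t'j}>\gamma\Big\}.
\]
These sets increase with $t$ and have size at most $Na^2/\gamma$. Each $M_t$ is determined by $Z$, the server's coins and $y_{<t}$.

Let $G$ contain each coordinate independently with probability $\gamma$, independently of everything else. Let $\Omega$ collect $x^0$, $\Delta$, $G$ and the server's coins, and let $\PP$ be the law of $(S,Z,\Omega,y)$.

\emph{The reference law.} Put $w_{tj}=1$ for $j\in F\cup M_t$, and $w_{tj}=\one\{j\in G\}/\gamma$ otherwise. Under $\QQ$, the variables $S$, $Z$ and $\Omega$ are independent with their true marginals. The server follows the same rules but receives
\[
y_t=B_t\Big(\bar x^0+\sum_{j\in S}w_{tj}\bar\Delta_j\one_j\Big)+\mathcal N(0,I).
\]
By the chain rule,
\[
\KL(\PP\|\QQ)=I(\mu;Z)+\frac12\sum_t\E_\PP\Big\|\sum_{j\in S\setminus(F\cup M_t)}\Big(1-\frac{\one\{j\in G\}}\gamma\Big)\bar\Delta_jB_t\one_j\Big\|^2.
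\]
Under $\PP$, the set $G$ is independent of the whole run. The factors in parentheses are independent and centered, with variance at most $1/\gamma$, so the cross terms vanish. Moreover, $\bar\Delta_j\le2a$ for $j\notin F$, and $a^2\sum_{t:\,j\notin M_t}b_{tj}\le\gamma$. Hence
\begin{equation}\label{eq:klpq}
\KL(\PP\|\QQ)\le H+\frac12\,\E_\PP\sum_{j\in S}\ \sum_{t:\,j\notin M_t}\frac{4a^2b_{tj}}\gamma\le H+2s.
\end{equation}

\emph{Counting under $\QQ$.} Condition on $Z$, $\Omega$, $S\cap(F\cup G)$ and the Gaussian noise. The remaining indicators $\one\{j\in S\}$ are i.i.d.\ Bernoulli$(s/d)$. The run is now a deterministic procedure that reads such an indicator only when $j$ enters $M_t$. Let it also read those of $\hat S$ at the end.

It reads at most $K$ indicators, and each new one equals $1$ with probability $s/d$ given the earlier ones. So $X=|(S\cap\hat S)\setminus(F\cup G)|$ satisfies
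\[
\E_\QQ(d/K)^X\le(1+s/K)^K\le e^s.
\]
Lemma~\ref{lem:info} and \eqref{eq:klpq} give $\log(d/K)\,\E_\PP X\le H+3s$. Adding $\E|S\cap(F\cup G)|\le s(\gamma+e^{-na/6})$ proves \eqref{eq:side}.

\emph{From \eqref{eq:side} to the risk.} Fix $\gamma$, and let $\hat S$ consist of the $L=\lceil d^\beta\rceil$ largest coordinates of $\hat\mu$. Then $K=d^{\beta+o(1)}$ and $na\to\infty$, so
\[
\E|S\setminus\hat S|\ge s\Big(1-\frac\tau{1-\beta}-\gamma-o(1)\Big).
\]
Lemma~\ref{lem:list} applies unless $|S|>\gamma^2L/2$. That event contributes at most $2\E|S|^2/(\gamma^2L)\le2(s+s^2)/(\gamma^2L)=o(s)$ to the expectation above. The risk is therefore at least $(1-\gamma)^2sa^2(1-\frac\tau{1-\beta}-\gamma-o(1))$. Let $\gamma\to0$.

\subsection{Upper Bound}
Fix $0<\varphi<\min\{1,\tau/(1-\beta)\}$, and put $k'=\lceil Na^2/\log^2d\rceil=d^{\beta+o(1)}$. Given $S$, let $Z$ contain each $j\in S$ with probability $\varphi$ and each other $j$ with probability $k'/(3d)$, independently. Mutual information is at most the average divergence from any fixed law, so for large $d$
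\[
I(\mu;Z)\le s\KL\big(\mathrm{Ber}(\varphi)\,\|\,\mathrm{Ber}(k'/(3d))\big)=\big(\varphi(1-\beta)+o(1)\big)s\log d\le\tau s\log d.
\]
If $|Z|\le k'$, run Protocol~1 with $M=Z$. Otherwise output zero.

Given $j\in S$, the size $|Z|$ is a sum of independent indicators with mean at most $k'/2$ for large $d$. By Chebyshev's inequality it exceeds $k'$ with probability $o(1)$. The support coordinates that are not measured thus cost $(1-\varphi+o(1))sa^2$. By Lemma~\ref{lem:thresh}, the measured coordinates cost at most $(9s+36)\omega^2=o(sa^2)$. Let $\varphi$ increase to its limit. \qed

\section{Intermediate Results}\label{app:inter}
Fix a protocol and $a,\gamma\in(0,1)$. For a value $u$ of the public input and $\mu\in\{0,a\}^d$, let $V_{u,\mu}$ be the law of the server's view when the clients are drawn from $P_\mu$. The \emph{implicit mask} is
\[
M(u,\mu)=\{j:\ \mu_j=0,\ \TV(V_{u,\mu},V_{u,\mu+a\one_j})>\gamma\}.
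\]

\begin{lemma}[Implicit masks are small]\label{lem:mask}
The following hold for all $u$ and $\mu$.
\begin{enumerate}
\item[(i)] A Gaussian aggregation protocol of budget $N$ has $|M(u,\mu)|\le Na^2/(4(1-a)\gamma^2)$.
\item[(ii)] If $a\le1/4$, $\epsilon\le1$ and $e^{-n/8}+n\delta\le\gamma/2$, a robust one-round protocol has $|M(u,\mu)|\le12n^2\epsilon^2a^2/\gamma^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Expectations are under $P_\mu$, and $j$ ranges over the coordinates with $\mu_j=0$. Write $\TV_j$ for the distance in the definition of $M(u,\mu)$.

(i) Let $Y$ list all individual noisy messages. It determines the server's view. Compare the law of $Y$ given the data and private coins with its law when all clients send noise alone. The chain rule gives
\[
I(x_1,\dots,x_n;Y)\le\E\sum_t\sum_{i\in\mathcal W^t}\frac{r_t\|\phi_{t,i}\|^2}{2C_t^2\sigma_t^2}\le\frac N2.
\]
Let $\psi_{ij}=\E[x_{ij}\mid Y]$. Pinsker's inequality and the independence of all entries of the data give
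\[
\sum_{i,j}\E\psi_{ij}^2\le2\sum_{i,j}I(x_{ij};Y)\le N.
\]

The conditional density of $Y$ is a product over $i$ of factors that involve only $Y$ and client $i$'s data and coins. The clients are therefore independent given $Y$. So the likelihood ratio of $Y$ under $\mu+a\one_j$ against $\mu$ is
\[
\E\Big[\prod_i(1+ax_{ij})\Bigm|Y\Big]=\prod_i(1+a\psi_{ij}).
\]
We have $\E\psi_{ij}=0$, and $w-\log(1+w)\le w^2/(2(1-a))$ for $|w|\le a$. Hence
\[
2\TV_j^2\le-\sum_i\E\log(1+a\psi_{ij})\le\frac{a^2}{2(1-a)}\sum_i\E\psi_{ij}^2.
\]
Summing over $j$ gives $\sum_j\TV_j^2\le Na^2/(4(1-a))$, which proves (i).

(ii) Let $Q_x$ be the law of the sum of the messages of one client holding $x$ and $\lceil n/2\rceil-1$ clients drawn from $P_\mu$. Put $\bar Q=\E Q_x$ and $q_x=dQ_x/d\bar Q$. Let $\tilde q_x$ be $q_x$ clipped to $[e^{-\epsilon},e^\epsilon]$. Privacy gives $\int|q_x-\tilde q_x|\,d\bar Q\le2\delta$.

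Define $w_j=\int|\E[x_j(\tilde q_x-1)]|\,d\bar Q$, where $x_j$ is now the $j$-th entry of $x\sim P_\mu$. These entries are orthonormal, so the inequalities of Jensen and Bessel give $\sum_jw_j^2\le(e^\epsilon-1)^2\le3\epsilon^2$. The density of $P_{\mu+4a\one_j}$ with respect to $P_\mu$ is $1+4ax_j$. Switching the single client from $P_\mu$ to this law therefore changes the partial sum by at most $2a(w_j+2\delta)$ in total variation.

Now $P_{\mu+a\one_j}=\frac34P_\mu+\frac14P_{\mu+4a\one_j}$. Except with probability $e^{-n/8}$, at most $n/2$ clients come from the second component. Switch them one at a time. At each step, the full sum is a partial sum as above plus an independent remainder that the switch does not affect. Hence
\[
\TV_j\le e^{-n/8}+na(w_j+2\delta)\le\gamma/2+naw_j.
\]
Every $j\in M(u,\mu)$ thus has $w_j>\gamma/(2na)$, which proves (ii).
\end{proof}

\begin{lemma}[From lists to loss]\label{lem:list}
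Let $\mu=a\one_S$, and let $\hat S$ consist of the $L$ largest coordinates of $\hat\mu$, where $2|S|/\gamma^2\le L\le d$. Then $\|\hat\mu-\mu\|^2\ge(1-\gamma)^2a^2|S\setminus\hat S|$.
\end{lemma}
\begin{proof}
The claim is clear if $\hat\mu_j\le\gamma a$ on $S\setminus\hat S$. Otherwise $\hat\mu_j>\gamma a$ on all of $\hat S$, and the loss is at least $(L-|S|)\gamma^2a^2\ge|S|a^2$.
\end{proof}

Let $\pow(p)$ be the largest power of a randomized level-$p$ test of $m$ i.i.d.\ uniform signs against $m$ i.i.d.\ signs of mean $a$, with $\pow(p)=1$ for $p\ge1$.

\begin{lemma}[Reduction to a public test]\label{lem:reduce}
Let $1/\gamma\ge2$ be an integer, and suppose $|M(u,\mu)|\le K$ for all $u$ and $\mu$. Put $p=2(K+2s/\gamma^2)/(\gamma d)$. For some $s$-sparse $\mu\in\{0,a\}^d$, the risk on $P_\mu$ is at least
\[
(1-\gamma)^3\big(1-\gamma-\pow(p)\big)\,sa^2.
\]
Moreover, for every $w>m\kl(a)$,
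\begin{equation}\label{eq:pow}
\pow(p)\le\sqrt{pe^{ma^2}}\qquad\text{and}\qquad\pow(p)\le pe^w+\frac{ma^2}{(w-m\kl(a))^2}.
\end{equation}
\end{lemma}
\begin{proof}
We may assume $p<1$, so that $L=2s/\gamma^2\le d$. Let $\hat S$ be as in Lemma~\ref{lem:list}. Form $s$ disjoint blocks of $D=\lfloor d/s\rfloor$ coordinates, and note that $sD\ge d/2$. Draw $\mu=a\one_S$ as follows. Independently, each block is left empty with probability $\gamma$, and otherwise contributes one uniformly chosen coordinate to $S$.

Let $J$ be uniform on the $sD$ coordinates. Draw $\mu^0$ from this prior conditioned on the block of $J$ being empty, and put $\mu^1=\mu^0+a\one_J$. For $b,b'\in\{0,1\}$, let $\PP_{bb'}$ describe a run with the public sample drawn from $P_{\mu^b}$ and the clients drawn from $P_{\mu^{b'}}$. Let $A$ be the event $J\in\hat S\cup M(U,\mu^0)$. We compare three of these laws.

First, the set $\hat S\cup M(U,\mu)$ always has at most $L+K$ elements, and each block is empty with probability $\gamma$. So
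\[
\PP_{00}(A)\le\frac1{sD}\sum_j\frac{\Pr[j\in\hat S\cup M(U,\mu)]}\gamma\le\frac{L+K}{\gamma sD}\le p.
\]

Second, $\PP_{00}$ and $\PP_{10}$ differ only in the law of the $m$ public entries in coordinate $J$. Under both laws, these entries are independent of $J$, $\mu^0$, the other public entries, the clients, and all coins and noise. The event $A$ is thus a randomized test on these entries, and $\PP_{10}(A)\le\pow(p)$.

Third, $(J,\mu^0,U)$ has the same law under $\PP_{10}$ and $\PP_{11}$. Given these variables with $J\notin M(U,\mu^0)$, the two views are within $\gamma$ in total variation. Hence $\PP_{11}(J\in\hat S)\le\gamma+\PP_{10}(A)$.

Under the prior, each of the $sD$ coordinates lies in $S$ with probability $(1-\gamma)/D$. Given $j\in S$, the run has the law $\PP_{11}(\,\cdot\mid J=j)$. Therefore
\[
\E|S\setminus\hat S|=(1-\gamma)s\,\PP_{11}(J\notin\hat S)\ge(1-\gamma)s\big(1-\gamma-\pow(p)\big).
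\]
Lemma~\ref{lem:list} gives the risk bound on average over the prior, and hence for some $\mu$.

For \eqref{eq:pow}, let $\Lambda$ be the likelihood ratio of the $m$ signs. Under the null, $\E\Lambda^2=(1+a^2)^m$, and Cauchy--Schwarz gives the first bound. Under the alternative, $\log\Lambda$ has mean $m\kl(a)$ and variance $m(1-a^2)\operatorname{artanh}^2a\le ma^2$. The power is at most $pe^w+\Pr[\log\Lambda>w]$, and Chebyshev's inequality gives the second bound.
\end{proof}

\begin{lemma}[Order statistics]\label{lem:order}
If each entry of $\xi\in\mathbb R^d$ is centered and sub-Gaussian with variance proxy $v$, then for $1\le l,s\le d$,
\[
\E|\xi|_{(l)}^2\le2v\log(2ed/l)\qquad\text{and}\qquad\E\|\xi\|_{(s)}^2\le2vs\log(2e^2d/s).
\]
\end{lemma}
\begin{proof}
Markov's inequality, applied to the number of large entries, gives $\Pr[|\xi|_{(l)}^2>w]\le\min\{1,(2d/l)e^{-w/(2v)}\}$. Integrating over $w$ proves the first bound. Summing it over $l\le s$ and using $s!\ge(s/e)^s$ proves the second.
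\end{proof}

\begin{lemma}[Thresholding]\label{lem:thresh}
Let $d\ge3$. For every $P$ and every fixed mask $M$ with $|M|\le k'$, the estimate of Protocol~1 satisfies
\[
\E\sum_{j\in M}(\hat\mu_j-\mu_j)^2\le\sum_{j\in M}\min(\mu_j^2,9\omega^2)+36\omega^2.
\]
\end{lemma}
\begin{proof}
The error $\chi_j=y_j-\mu_j$ is sub-Gaussian with variance proxy $v=1/n+k'/N$. Suppose $|\chi_j|\le\omega$. If $y_j$ is kept, then $|\hat\mu_j-\mu_j|\le\omega<|\mu_j|$. If it is set to zero, then $|\hat\mu_j-\mu_j|=|\mu_j|\le3\omega$.

If instead $|\chi_j|>\omega$, then $|\hat\mu_j-\mu_j|\le2\omega+|\chi_j|\le3|\chi_j|$. Since $\omega^2=2v\log d$,
\[
\E\big[\chi_j^2\,\one\{|\chi_j|>\omega\}\big]\le2(\omega^2+2v)e^{-\omega^2/(2v)}\le4\omega^2/d.
\]
Summing over $j\in M$ completes the proof.
\end{proof}

\end{document}
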